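\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\tv}{\boldsymbol{\theta}}
\newcommand{\Lz}{\mathsf{L}_{\boldsymbol{z}}}
\newcommand{\Nz}{N_{Q,\boldsymbol{z}}}
\newcommand{\dstar}{\delta^{\star}_{Q,\boldsymbol{z}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}

\begin{document}

\title{Exact Sampling Without Normalization in Empirical Risk Minimization with $f$-Divergence Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solution to empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) depends on an implicitly defined normalization factor, which has been regarded as an obstacle to sampling. It is shown that the solution can be sampled exactly without computing this factor. Let $M$ be the number of draws from the reference measure that rejection sampling would use on average if the factor were known. For the reverse relative entropy and the Hellinger, Jeffreys and Jensen-Shannon divergences, a sampler that knows neither the factor nor $M$ uses $O(M)$ draws on average, which is optimal on every instance. Under a regularity condition, the divergences with this property are characterized. For the $\alpha$-divergences, the optimal worst-case cost is $\Theta(M^{1-\alpha})$ if $\alpha<0$ and $\Theta(M)$ if $0\le\alpha\le1$, and no exact sampler exists if $\alpha>1$.
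\end{abstract}

\section{Introduction}

Empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) selects a probability measure over the models by trading expected empirical risk against divergence from a reference measure $Q$~\cite{alquier,isit24,dual,journal}. The resulting learning algorithm consists in drawing a model from that measure. With the relative entropy, the solution is a Gibbs measure~\cite{gibbs}. Its normalization is multiplicative, so rejection sampling does not need it. Sampling from draws of $Q$ is well understood whenever the density is known exactly or up to a multiplicative constant~\cite{goc,polyanskiy,shetty}.

For other divergences, the normalization factor appears inside a nonlinear function and does not cancel. Daunas, Esnaola and Perlaza~\cite{dual} identify this as a main obstacle to sampling, as does the later work~\cite{journal}. They characterize the factor through a dual problem and approximate it by bisection, assuming that integrals with respect to $Q$ can be evaluated. For the $\chi^2$-divergence, Huang \emph{et al.}~\cite{huang} estimate the factor from draws of $Q$ and then apply rejection sampling. Both approaches lead to approximate samples. They leave open whether the solution itself can be sampled, and how much is lost by not knowing the factor.

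This paper answers both questions. Let $M$ be the cost of rejection sampling when the factor is known, and let
\begin{equation}\label{eq:Gamma}
\Gamma_f(m)\triangleq\max_{r,s\in[1,m]}\frac{r^2\ddot f(r)}{s\ddot f(s)}.
\end{equation}
Under a regularity condition, every exact sampler needs on the order of $\Gamma_f(M)$ draws in the worst case (Theorem~\ref{th:converse}). The main result, Theorem~\ref{th:main}, gives an exact sampler with expected cost $O(M^p)$ whenever $\Gamma_f(m)=O(m^p)$ and $r\ddot f(r)$ is nonincreasing up to a constant factor. Consequently, the unknown normalization costs only a constant factor precisely when the curvature of $f$ decays at a rate between those of the relative entropy and the reverse relative entropy. In contrast, exact sampling is impossible for the $\chi^2$-divergence, although its normalization factor has a closed form (Theorem~\ref{th:impossible}).

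The construction draws on Bernoulli factories~\cite{keane,nacu,huber}, Poisson product estimators~\cite{beskos}, and branching representations of nonlinear equations~\cite{mckean}. Factories have been used to sample Gibbs measures with noisy energies~\cite{dughmi}, diffusions~\cite{blanchet}, and the iterates of an optimization method~\cite{cohen}. The device of rounding an estimate and retaining its frequent values comes from replicable algorithms~\cite{ilps}. The difficulty specific to ERM-$f$DR is that the density is an implicit functional of $Q$, no bound on it is available, and estimating such a bound can cost far more than sampling.

\section{Preliminaries}

Let $f:(0,\infty)\to\reals$ be convex, with $f(1)=0$ and $f(0)\triangleq\lim_{r\to0^+}f(r)$. For probability measures $P\ll Q$, the $f$-divergence is $\mathsf D_f(P\|Q)\triangleq\int f(\frac{\diff P}{\diff Q})\diff Q$. The relative entropy is denoted by $\mathsf D$, and the first two derivatives of $f$ by $\dot f$ and $\ddot f$.

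Besides Bernstein's inequality, two published results are used.
\begin{itemize}
\item \emph{Linear factory}~\cite{huber}. Given $\epsilon>0$, there is an algorithm that turns independent flips of a coin of unknown bias $r\le(1-\epsilon)/2$ into one flip of bias $2r$, using at most $20/\epsilon$ flips on average.
\item \emph{Change of measure}~\cite[Lemma~1]{kaufmann}. Let $Q$ and $Q'$ be mutually absolutely continuous. Suppose that a procedure stops almost surely after $T$ independent draws, and that an event determined by its run has probabilities $a$ and $a'$ under $Q$ and $Q'$. Then $\E_Q[T]\,\mathsf D(Q\|Q')$ is at least the binary relative entropy between $a$ and $a'$. In particular,
\begin{equation}\label{eq:change}
\E_Q[T]\,\mathsf D(Q\|Q')\ge(\sqrt a-\sqrt{a'})^2 .
\end{equation}
\end{itemize}

For $B\ge1$, let $\mathcal C_B$ be the set of $C^4$ functions on $\reals$ that vanish outside $[-B,B]$ and whose derivatives of orders $0$ to $4$ are bounded by $B$. The next two lemmas provide estimators that are both unbiased and bounded.

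\begin{lemma}\label{le:smooth}
For every $B\ge1$ there is a $K_B\ge1$ with the following property. For every $\varphi\in\mathcal C_B$, there is a randomized rule that, given independent copies of any random variable $A$ with $|A|\le B$, returns $Y$ with $|Y|\le K_B$ and $\E[Y]=\varphi(\E[A])$. The number of copies is chosen in advance, independently of $\varphi$, and has mean at most $K_B$.
\end{lemma}
\begin{IEEEproof}
Write $\varphi(a)=\int\hat\varphi(\xi)e^{i\xi a}\diff\xi$, and let $\varpi$ be the probability density proportional to $(1+\xi^4)^{-1}$. Integration by parts bounds $|\hat\varphi|/\varpi$ in terms of $B$. Draw $\xi$ from $\varpi$ and set $\sigma=1+B^2\xi^2$ and $\rho=(\sigma^2+B^2\xi^2)^{1/2}\le\sigma+\frac12$. Take a Poisson number of copies $A_j$, with mean $\rho$, and form
\[
W=e^{\rho-\sigma}\prod_j\frac{\sigma+i\xi A_j}{\rho}.
\]
Then $|W|\le e^{1/2}$ and $\E[W\mid\xi]=e^{i\xi\E[A]}$. Return $Y=\operatorname{Re}(\hat\varphi(\xi)W/\varpi(\xi))$. The mean number of copies is finite because $\varpi$ has a second moment.
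\end{IEEEproof}

\begin{lemma}\label{le:fixed}
For every $B\ge1$ there is an $\eta_B>0$ with the following property. Let $|A|\le B$, let $\Psi$ be a random element of $\mathcal C_B$, and let $0<\eta\le\eta_B$. Then
\begin{equation}\label{eq:fixed}
v=\E[A]+\eta\,\E[\Psi(v)]
\end{equation}
has a unique real solution. There is a rule that returns a variable bounded by $B+1$ whose mean is this solution, using on average at most two independent copies of each of $A$ and $\Psi$.
\end{lemma}
\begin{IEEEproof}
Let $k=K_{B+1}$ and $\eta_B=1/(2k^2+2B)$. The right-hand side of~\eqref{eq:fixed} is a contraction, so the solution exists and is unique. The rule draws $A$ and, with probability $1-1/(2k)$, returns it. Otherwise it draws $\Psi$, applies Lemma~\ref{le:smooth} with bound $B+1$ to $\Psi$ and to independent recursive calls of itself, obtains $Y$, and returns $A+2k\eta Y$.

The calls form a branching process with offspring mean at most $\frac12$. It is almost surely finite and has expected size at most two. By induction from the leaves, every returned value is bounded by $B+2k^2\eta\le B+1$. The recursive calls have the same law as the output, so Lemma~\ref{le:smooth} shows that their common mean satisfies~\eqref{eq:fixed}.
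\end{IEEEproof}

\section{The Learning Problem}

Let $\mathcal M\subseteq\reals^d$ be a set of models. The empirical risk induced by a dataset $\boldsymbol z$ is a measurable function $\Lz:\mathcal M\to[0,\infty)$, on which no further structure is imposed. Given a probability measure $Q$ on $\mathcal M$ and a regularization factor $\lambda>0$, the ERM-$f$DR problem is
\begin{equation}\label{eq:erm}
\min_{P\ll Q}\ \int\Lz\,\diff P+\lambda\,\mathsf D_f(P\|Q).
\end{equation}
The following assumptions are in force throughout:
\begin{itemize}
\item[$(a)$] $f$ has two derivatives and is strictly convex; and
\item[$(b)$] there is a real $\Nz(\lambda)$ for which the right-hand side of~\eqref{eq:solution} is defined and positive $Q$-almost surely, and integrates to one.
\end{itemize}

\begin{theorem}[{\cite[Theorem~1]{isit24}}]\label{th:solution}
The problem in~\eqref{eq:erm} has a unique solution $P^\star$, given by
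\begin{equation}\label{eq:solution}
\frac{\diff P^\star}{\diff Q}(\tv)=\dot f^{-1}\Big(-\frac{\Nz(\lambda)+\Lz(\tv)}{\lambda}\Big).
\end{equation}
\end{theorem}

The function $\Nz$ is the \emph{normalization function}. Two further assumptions are invoked where stated. In both, $K$ is a finite constant.
\begin{itemize}
\item[$(c)$] $f$ is $C^6$ with $\ddot f>0$; $|r^kf^{(k+2)}(r)|\le K\ddot f(r)$ for all $r>0$ and $1\le k\le4$; and $r\ddot f(r)\ge1/K$ for all $r\le1$.
\item[$(d)$] $r\ddot f(r)\le Ks\ddot f(s)$ whenever $1\le s\le r$.
\end{itemize}
Assumption~$(c)$ implies $\dot f(0^+)=-\infty$. Both assumptions hold for the Jeffreys and Jensen-Shannon divergences. They also hold for the $\alpha$-divergences, defined by $\ddot f(r)=r^{\alpha-2}$, when $\alpha\le1$. Up to scaling, the values $\alpha=0,\frac12,1,2$ give the reverse relative entropy, the Hellinger divergence, the relative entropy and the $\chi^2$-divergence.

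\section{The ERM-$f$DR Sampling Problem}

Let $\dstar$ be the $Q$-essential infimum of $\Lz$. Rejection sampling requires a lower bound on the risk even for Gibbs measures, and the algorithm in~\cite{dual} takes $\dstar$ as an input. Here, a number $\delta\in[0,\dstar]$ is given. An \emph{instance} is a tuple $(Q,\Lz,\lambda,\delta)$ that satisfies $(b)$ and for which the \emph{envelope}
\begin{equation}\label{eq:M}
M\triangleq\dot f^{-1}\Big(-\frac{\Nz(\lambda)+\delta}{\lambda}\Big)\in[1,\infty)
\end{equation}
is defined. For $\delta=\dstar$, this says that the density in~\eqref{eq:solution} is essentially bounded, and $M$ is its essential supremum. If $\Nz(\lambda)$ were known, rejection sampling with this envelope would use $M$ draws on average.

\begin{definition}[Exact Sampler]
A sampler is a randomized procedure that is given $f$, $\lambda$ and $\delta$, and requests draws one at a time. Each draw reveals an independent model $\tv\sim Q$ and the value $\Lz(\tv)$. After an almost surely finite number $T$ of draws, the sampler returns one of the models drawn. It is \emph{exact} if the returned model has law $P^\star$ on every instance.
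\end{definition}

The cost of a procedure is its expected number of draws. Computations with real numbers and with the known function $f$ are not charged.

Under $(c)$, candidate densities can be indexed by the logarithm $y$ of their envelope:
\begin{equation}\label{eq:w}
w_y(\tv)\triangleq\dot f^{-1}\Big(\dot f(e^y)-\frac{\Lz(\tv)-\delta}{\lambda}\Big)\in(0,e^y],\qquad F(y)\triangleq\int w_y\,\diff Q.
\end{equation}
The function $F$ is continuous and strictly increasing. With $y^\star\triangleq\log M$, it holds that $F(y^\star)=1$ and $w_{y^\star}=\frac{\diff P^\star}{\diff Q}$. A sampler can evaluate $w_y$ at its draws, but it knows neither $F$ nor $y^\star$.

The following theorem bounds the cost of every exact sampler from below.

\begin{theorem}\label{th:converse}
Under Assumption~$(c)$, every exact sampler satisfies $\E[T]\ge M$ on every instance. Moreover, there is a $c>0$, depending only on $f$, such that for every exact sampler and every $m\ge1$, some instance with at most three models, $\delta=\dstar$ and $M\le m$ satisfies
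\[
\E[T]\ge c\,\Gamma_f(m).
\]
\end{theorem}
\begin{IEEEproof}
For $\delta=\dstar$, the first claim is~\cite[Theorem~A.2]{goc}, and it holds even for samplers that know the instance. In general, add a model $\tv_0$ with $Q(\{\tv_0\})=0$ and risk $\delta$, and replace each draw by $\tv_0$ with probability $\epsilon$. The new instance has envelope $e^{y_\epsilon}$, where $(1-\epsilon)F(y_\epsilon)+\epsilon e^{y_\epsilon}=1$. Thus $y_\epsilon\le y^\star$, and $y_\epsilon\to y^\star$ as $\epsilon\to0$. The runs on the two instances agree until the first replacement, so $\tv_0$ is drawn with probability at most $\epsilon\E_Q[T]$. It must be returned with probability $\epsilon e^{y_\epsilon}$. Letting $\epsilon\to0$ proves the first claim.

For the second claim, $c$ and $C$ denote constants that depend only on $f$. Since $T\ge1$, assume $m\ge4$. By $(c)$, doubling the argument changes $\ddot f$ by at most a constant factor. Hence there are $r_1\in[4,m]$ and $r_2\in[1,m]$ such that
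\[
\epsilon\triangleq\frac{r_2\ddot f(r_2)}{r_1\ddot f(r_1)}\quad\text{satisfies}\quad\frac{r_1}{\epsilon}\ge c\,\Gamma_f(m).
\]
By Theorem~\ref{th:solution}, any positive density on finitely many models, with values $r_j$, is the solution for the risks $\lambda(\max_k\dot f(r_k)-\dot f(r_j))$. In particular, there is a two-model instance with density values $m$ and $\frac12$. If $\epsilon\ge\epsilon_0$, for a small constant $\epsilon_0$, this instance gives $\E[T]\ge m\ge\epsilon_0r_1/\epsilon$, as required.

Let $\epsilon<\epsilon_0$. Take three models with density values $r_1$, $r_2$ and $r_3=\epsilon$, and masses
\[
Q_2=\frac{\epsilon}{r_2},\qquad Q_1=\frac{1-\epsilon-\epsilon(1-Q_2)}{r_1-\epsilon},\qquad Q_3=1-Q_1-Q_2 .
\]
Then $\sum_jQ_jr_j=1$, $\frac1{2r_1}\le Q_1\le\frac1{r_1}$ and $Q_3\ge\frac12$. Let
\[
\Delta=\dot f(r_2)-\dot f(r_2/2)\le C\epsilon r_1\ddot f(r_1),\qquad r_j'=\dot f^{-1}(\dot f(r_j)-\Delta).
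\]
Thus $r_2'=r_2/2$ and $0<r_3'<\epsilon$. Since $\dot f(r_1)-\dot f(r_1/2)\ge cr_1\ddot f(r_1)$, a small $\epsilon_0$ ensures $r_1'\ge r_1/2$, and therefore $r_1-r_1'\le C\epsilon r_1$. It follows that $0<1-\sum_jQ_jr_j'\le C\epsilon$.

This deficit is removed by moving a mass $s\le C\epsilon/r_1\le\frac14$ from the third model to the first. The resulting measure $Q'$, with the same risks, has a solution with density values $r_j'$, and
\begin{equation}\label{eq:pair}
\mathsf D(Q\|Q')\le\frac{s^2}{Q_1'}+\frac{s^2}{Q_3'}\le\frac{C\epsilon^2}{r_1}.
\end{equation}
The second model must be returned with probability $\epsilon$ under $Q$ and $\epsilon/2$ under $Q'$. From~\eqref{eq:change} and~\eqref{eq:pair}, $\E_Q[T]\ge cr_1/\epsilon$, which completes the proof.
\end{IEEEproof}

When $\dot f$ is bounded below, no number of draws suffices. The argument adapts the necessary condition of Keane and O'Brien~\cite{keane}.

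\begin{theorem}\label{th:impossible}
If $\dot f(0^+)>-\infty$, no exact sampler exists, even for instances with two models and $M\le3$.
\end{theorem}
\begin{IEEEproof}
Take $\delta=0$ and two models with risks $0$ and $\lambda(\dot f(2)-\dot f(0^+))$. For small $r>0$, let $v_r=\dot f^{-1}(\dot f(r)+\dot f(2)-\dot f(0^+))$, and let $Q_r$ give mass $(1-r)/(v_r-r)$ to the first model. The solution has density values $v_r$ and $r$. As $r\to0$, it holds that $v_r\to2$ and that both masses tend to $\frac12$.

An exact sampler sometimes returns the second model. Hence there is a finite sequence of draws, of some length $k$, on which it stops and returns that model with some probability $c_0>0$. For all small $r$, it then returns the second model under $Q_r$ with probability at least $c_03^{-k}$. Exactness requires this probability to be at most $r$, which is a contradiction.
\end{IEEEproof}

\section{Sampling Without the Normalization Function}

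\subsection{Characterization of the Optimal Cost}

The following theorem is the main result.

\begin{theorem}\label{th:main}
Let $f$ satisfy $(c)$ and $(d)$, and let $p\ge1$ be such that $\sup_{m\ge1}\Gamma_f(m)/m^p<\infty$. Then there are an exact sampler and a constant $C$, depending only on $f$ and $p$, such that on every instance
\[
\E[T]\le C\,M^p .
\]
\end{theorem}

The sampler receives no bound on $M$, and the risk may be unbounded.

\begin{corollary}\label{co:free}
Under Assumption~$(c)$, there is an exact sampler whose cost is within a constant factor of $M$ on every instance if and only if, for some $K'<\infty$,
\begin{equation}\label{eq:free}
\frac1{K'}\Big(\frac sr\Big)^2\le\frac{\ddot f(r)}{\ddot f(s)}\le K'\,\frac sr\qquad\text{whenever }1\le s\le r.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Considering both orderings of $r$ and $s$ in~\eqref{eq:Gamma} shows that~\eqref{eq:free} is equivalent to $\Gamma_f(m)\le K'm$ for all $m\ge1$. It also implies $(d)$. Sufficiency follows from Theorem~\ref{th:main} with $p=1$, and necessity from Theorem~\ref{th:converse}.
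\end{IEEEproof}

The two sides of~\eqref{eq:free} are the curvature ratios of the reverse relative entropy and of the relative entropy. Evaluating~\eqref{eq:Gamma} and applying Theorems~\ref{th:converse}--\ref{th:main} gives the following optimal worst-case costs over instances with envelope at most $M$.

\begin{center}
\begin{tabular}{llll}
\toprule
Divergence & $\ddot f(r)$ & $\Gamma_f(m)$ & Optimal cost\\
\midrule
$\alpha$-divergence, $\alpha<0$ & $r^{\alpha-2}$ & $m^{1-\alpha}$ & $\Theta(M^{1-\alpha})$\\
$\alpha$-divergence, $0\le\alpha\le1$ & $r^{\alpha-2}$ & $m$ & $\Theta(M)$\\
Jeffreys & $r^{-1}+r^{-2}$ & $m$ & $\Theta(M)$\\
Jensen-Shannon & $r^{-1}(1+r)^{-1}$ & $m$ & $\Theta(M)$\\
$\alpha$-divergence, $\alpha>1$ & $r^{\alpha-2}$ & $m^{\alpha}$ & no exact sampler\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Proof of Theorem~\ref{th:main}}

The proof has five parts. The first collects bounds on $w_y$. The second reduces the theorem to the construction of a single trial. The third gives a rough estimate of the root on which the trial depends, and the fourth turns a good rough estimate into an unbiased one. The fifth removes the effect of bad rough estimates and builds the trial.

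The letters $c$ and $C$ denote positive constants that depend only on $f$ and $p$. Primes on $F$, $H_t$ and $J$ denote derivatives in $y$.

\medskip\noindent\textbf{Part 1: Bounds on the densities.}
Let $q_y\triangleq\partial_yw_y=e^y\ddot f(e^y)/\ddot f(w_y)$.

\begin{lemma}\label{le:bounds}
There is a constant $C_0\ge p$ such that, for $y\ge-1$ and $1\le k\le4$,
\begin{equation}\label{eq:der}
q_y\le C_0w_y\le C_0e^y,\qquad|\partial_y^kq_y|\le C_0q_y,
\end{equation}
and, for $y\ge0$,
\begin{equation}\label{eq:square}
w_y^2\le C_0e^{py}q_y\quad\text{wherever }w_y\ge\tfrac14 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By $(c)$, the function $\phi(u)=\log(e^u\ddot f(e^u))$ has bounded derivatives of orders $1$ to $4$. Let
\[
\beta=\partial_y\log w_y=\frac{e^y\ddot f(e^y)}{w_y\ddot f(w_y)}=\exp\big(\phi(y)-\phi(\log w_y)\big).
\]
If $w_y\ge1$, then $\beta\le K$ by $(d)$. If $w_y<1$, the denominator is at least $1/K$ by $(c)$, and the numerator is bounded on $y\ge-1$ by $(d)$ and continuity. Thus $\beta\le C$.

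Next, $q_y=w_y\beta$ and $\partial_y\beta=\beta\,(\dot\phi(y)-\dot\phi(\log w_y)\beta)$. By induction, $\partial_y^kq_y/q_y$ is a polynomial in $\beta$ and in derivatives of $\phi$ of orders $1$ to $k$. This proves~\eqref{eq:der}.

Finally, $w_y^2/q_y=w_y^2\ddot f(w_y)/(e^y\ddot f(e^y))$. This is at most $\Gamma_f(e^y)$ if $w_y\ge1$, and at most $C\Gamma_f(e^y)$ if $\frac14\le w_y<1$. This proves~\eqref{eq:square}.
\end{IEEEproof}

By dominated convergence, $F'(y)=\int q_y\diff Q$. For $t\ge0$, write $n\triangleq1+t$ and define
\begin{equation}\label{eq:HG}
H_t(y)\triangleq t\,(F(y)-1)+e^{py}-1,\qquad G_t(y)\triangleq nF'(y)+pe^{py}.
\end{equation}
By~\eqref{eq:der}, the logarithms of $q_y$, $F'$, $e^{py}$, $H_t'$ and $G_t$ are $C_0$-Lipschitz on $y\ge-1$. This is called the \emph{Lipschitz property} below. For $y\ge0$, the bound $F'(y)\le C_0e^y$ gives
\begin{equation}\label{eq:compare}
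e^{py}\le H_t'(y)\le G_t(y)\le(1+C_0)H_t'(y).
\end{equation}

Let $V(y)\triangleq\int w_y^2\diff Q$ and $H_t^-\triangleq\max\{-H_t,0\}$. Then, for $y\ge0$,
\begin{equation}\label{eq:var}
nV(y)\le Ce^{py}\big(G_t(y)+H_t^-(y)\big).
\end{equation}
Indeed,~\eqref{eq:square} gives $V\le C_0e^{py}F'+\frac1{16}$, so it suffices to bound $n$ by the right-hand side of~\eqref{eq:var}. If $F(y)\ge\frac12$, then $\frac14\le\int_{\{w_y\ge1/4\}}w_y\diff Q\le4C_0e^{py}F'(y)$, and thus $n\le16C_0e^{py}G_t(y)$. If $F(y)<\frac12$, then $t/2\le e^{py}-1-H_t(y)$, and thus $n\le2(G_t(y)+H_t^-(y))$.

\medskip\noindent\textbf{Part 2: Reduction to a single trial.}
Since $H_t(0)\le0\le H_t(y^\star)$, the increasing function $H_t$ has a unique root $y_t\in[0,y^\star]$, with $y_0=0$. Let $S_t\triangleq1-F(y_t)\in[0,1]$. The identity $tS_t=e^{py_t}-1$ and the implicit function theorem give
\begin{equation}\label{eq:path}
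nS_t\le e^{py_t}\le M^p,\qquad\frac{\diff y_t}{\diff t}=\frac{S_t}{H_t'(y_t)}.
\end{equation}
In particular, $S_t\to0$ and $y_t\uparrow y^\star$.

Let $\eta\in(0,\frac18]$ be a constant with $e^{4C_0\eta}\le2$. Its value is fixed in Part~4 and depends only on $f$ and $p$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to one on $[0,\eta/8]$ and to zero on $[\eta/4,1]$. Define
\[
\varsigma_t\triangleq\frac{pe^{py_t}}{G_t(y_t)},\qquad\bar q_t\triangleq\int_0^1q_{y_t+s(y^\star-y_t)}\,\diff s,\qquad R_t\triangleq\frac{\bar q_t}{\int\bar q_t\,\diff Q}.
\]
The probability density $R_t$ satisfies $S_tR_t=w_{y^\star}-w_{y_t}$. Finally, let
\begin{equation}\label{eq:h}
h_t\triangleq\frac{n\,q_{y_t}}{H_t'(y_t)}+\chi(\varsigma_t)R_t .
\end{equation}

\begin{lemma}\label{le:trial}
There is a constant $C_1$ such that, for every $t\ge0$, some procedure of cost at most $Cn$ either fails or returns one of its draws, and on every instance it returns a model in a measurable set $\mathcal A$ with probability $C_1^{-1}\int_{\mathcal A}h_t\,\diff Q$.
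\end{lemma}

This procedure, called the \emph{trial at time $t$}, is constructed in Parts~3--5. The sampler is as follows.
\begin{enumerate}
\item Draw $\tv\sim Q$ and return it with probability $w_0(\tv)$.
\item Otherwise, generate a Poisson process on $[0,\infty)$ with intensity $C_1/(1+t)$. Run independent trials at its successive points, and return the first model obtained.
\end{enumerate}

The successful trials form a Poisson process with intensity $n^{-1}h_t(\tv)\,\diff t\,\diff Q(\tv)$. Let $Z_t\triangleq\exp(-\int_0^t\frac{\chi(\varsigma_s)}{1+s}\diff s)$. By~\eqref{eq:path},
\[
\frac{\diff}{\diff t}(S_tZ_t)=-S_tZ_t\Big(\frac{F'(y_t)}{H_t'(y_t)}+\frac{\chi(\varsigma_t)}{n}\Big)=-\frac{S_tZ_t}{n}\int h_t\,\diff Q .
\]
The first step fails with probability $S_0$. Hence $S_tZ_t$ is the probability that no model has been returned by time $t$. Again by~\eqref{eq:path},
\[
\frac{S_tZ_th_t}{n}=Z_t\,q_{y_t}\frac{\diff y_t}{\diff t}+\frac{\chi(\varsigma_t)Z_t}{n}(w_{y^\star}-w_{y_t})=-\frac{\diff}{\diff t}\big(Z_t(w_{y^\star}-w_{y_t})\big).
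\]
The returned model therefore has density $w_0+\int_0^\infty n^{-1}S_tZ_th_t\,\diff t=w_{y^\star}$, so the sampler is exact.

Each trial is independent of the earlier ones, and thus $\E[T]\le1+C\int_0^\infty S_tZ_t\,\diff t$. At times with $\varsigma_t>\eta/8$,~\eqref{eq:compare} and~\eqref{eq:path} give
\[
S_tZ_t\le G_t(y_t)\frac{\diff y_t}{\diff t}\le\frac8\eta\,\frac{\diff}{\diff t}e^{py_t}.
\]
At all other times $\chi(\varsigma_t)=1$, so that $S_tZ_t\le M^pZ_t/n=-M^p\frac{\diff}{\diff t}Z_t$. Consequently, $\int_0^\infty S_tZ_t\,\diff t\le(8/\eta+1)M^p$, which is the claimed bound.

It remains to prove Lemma~\ref{le:trial}. From here on $t$ is fixed, and the subscript is dropped from $H_t$ and $G_t$.

\medskip\noindent\textbf{Part 3: A pilot estimate.}
A \emph{label} is an element of $\{0,\eta,2\eta,\dots\}$. A label $x$ is \emph{valid} if $|x-y_t|\le2\eta$, so at most five labels are valid.

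The \emph{pilot} takes $\lceil\kappa n\rceil$ draws, for a constant $\kappa$. It forms $\hat H$ by replacing $F$ in~\eqref{eq:HG} with the sample average of $w_y$, finds the root $\hat y\ge0$ of $\hat H$, and returns the label $X=\eta\lfloor\hat y/\eta\rfloor$. Let $\pi_x\triangleq\Pr[X=x]$.

\begin{lemma}\label{le:pilot}
For a sufficiently large $\kappa$, depending only on $f$, $p$ and $\eta$, the label $X$ is valid with probability at least $0.99$, and $\E[e^{2C_0|X-y_t|}]\le C$.
\end{lemma}
\begin{IEEEproof}
Fix $y\ge0$ and $\Delta>0$ with $\Delta\ge H^-(y)$. The variable $tw_y$ lies in $[0,ne^{py}]$. By~\eqref{eq:var}, its second moment is at most $Cne^{py}(G(y)+\Delta)$. Bernstein's inequality yields
\begin{equation}\label{eq:bern}
\Pr\big[|\hat H(y)-H(y)|\ge\Delta\big]\le2\exp\Big(-c\kappa\,\frac{\Delta}{e^{py}}\cdot\frac{\Delta}{G(y)+\Delta}\Big).
\end{equation}
Let $s>0$ and $s_1=\min\{s,1\}$.

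The event $\hat y\le y_t-s$ is empty unless $y=y_t-s\ge0$. In that case, it implies the event in~\eqref{eq:bern} with $\Delta=-H(y)=\int_y^{y_t}H'$.

For the event $\hat y\ge y_t+s$, take $y=y_t+s_1$. The sample average of $w_y$ increases with $y$, so $0\ge\hat H(y_t+s)\ge\hat H(y)+e^{p(y_t+s)}-e^{py}$. This implies the event in~\eqref{eq:bern} with
\[
\Delta=\int_{y_t}^yH'+e^{p(y_t+s)}-e^{py}\ge e^{p(y_t+s)}-e^{py_t}.
\]

In both cases,~\eqref{eq:compare} and the Lipschitz property give $\Delta\ge cse^{py}$ and $\Delta\ge cs_1G(y)$. Hence $\Pr[|\hat y-y_t|\ge s]\le4\exp(-c\kappa ss_1)$. Both claims follow because $|X-\hat y|\le\eta$.
\end{IEEEproof}

\medskip\noindent\textbf{Part 4: Unbiased estimation of the roots.}
For a label $x$, the \emph{clock at $x$} is the following experiment. Draws arrive at the points of a Poisson process of rate $nC_0e^x$, and each draw $\tv$ is kept with probability $q_x(\tv)/(C_0e^x)$. Independently, a symbol $\partial$ arrives at rate $pe^{px}$. Let $\tau$ be the time of the first kept draw or symbol, and let $\Lambda$ be that draw or symbol. Then $\tau$ is exponential with rate $G(x)$, and the cost is $nC_0e^x/G(x)\le C_0n$. On the models, the law of $\Lambda$ has density
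\[
g_x\triangleq nq_x/G(x)
\]
with respect to $Q$. The remaining mass is at $\partial$.

For $x+u\ge-1$, define $k_{\tv}(u)\triangleq q_{x+u}(\tv)/q_x(\tv)$ and $k_\partial(u)\triangleq e^{pu}$. By Lemma~\ref{le:bounds}, $|\log k_\Lambda(u)|\le C_0|u|$, and the first four derivatives of $k_\Lambda$ are bounded by $C$ on $[-1,1]$. Moreover,
\begin{equation}\label{eq:ratio}
\E[k_\Lambda(u)]=G(x+u)/G(x).
\end{equation}

\begin{lemma}\label{le:roots}
The constant $\eta$ can be chosen so that, for every label $x$, there are two procedures with outputs bounded by $C$, cost at most $Cn$, and the following means. The first has mean $y_t-x$ if $x$ is valid. The second has mean $y^\star-x$ if $x$ is valid and $\varsigma_t\le\eta/4$.
\end{lemma}
\begin{IEEEproof}
Let $(\iota_1,\iota_0)=(t/n,1)$ in the first case and $(\iota_1,\iota_0)=(1,0)$ in the second. The function
\[
J(y)\triangleq\iota_1n(F(y)-1)+\iota_0(e^{py}-1)
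\]
has root $\bar y=y_t$ in the first case and $\bar y=y^\star$ in the second. Write $\iota_\Lambda=\iota_0$ if $\Lambda=\partial$, and $\iota_\Lambda=\iota_1$ otherwise. Then
\begin{equation}\label{eq:Jprime}
J'(x+u)=G(x)\,\E[\iota_\Lambda k_\Lambda(u)].
\end{equation}
Under the respective hypotheses,
\begin{equation}\label{eq:local}
|\bar y-x|\le3\eta,\qquad\gamma\triangleq\frac{G(x)}{J'(x)}=\frac1{\E[\iota_\Lambda]}\in[1,1+C_0].
\end{equation}
In the first case this follows from~\eqref{eq:compare}. In the second, the Lipschitz property and~\eqref{eq:path} give
\[
n\big(F(y_t+\eta)-F(y_t)\big)\ge\tfrac\eta2(1-\varsigma_t)G(y_t)\ge\varsigma_tG(y_t)\ge nS_t,
\]
so that $y^\star\le y_t+\eta$. Also, $pe^{px}/G(x)\le2\varsigma_t\le\frac12$, so that $\gamma\le2$.

The next step is to estimate $a\triangleq J(x)/(\eta G(x))$. Run the clock to obtain $\tau$. Take a Poisson number of fresh draws $\tv_j$, with mean $\tau\iota_1ne^{px}/\eta^2$. Set $\xi_j=\eta e^{-px}w_x(\tv_j)\in[0,1]$ and
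\[
\Xi=\exp\Big(\frac{i\tau}{\eta}\big(\iota_0(e^{px}-1)-\iota_1n\big)\Big)\prod_j(1+i\xi_j-\xi_j^2).
\]
Since $|1+i\xi-\xi^2|^2=1-\xi^2+\xi^4\le1$ on $[0,1]$, it holds that $|\Xi|\le1$. Since $\E[\tau]\le e^{-px}$, the cost is at most $C_0n+n/\eta^2$ for every label. The generating function of the Poisson law gives
\[
\E[\Xi\mid\tau]=\exp\big(\tau\,(iJ(x)/\eta-\iota_1ne^{-px}V(x))\big),
\]
and therefore
\[
\zeta\triangleq\E[\Xi]=\frac1{1+b-ia},\qquad b\triangleq\frac{\iota_1nV(x)}{e^{px}G(x)}.
\]
Under the hypotheses of the lemma, $|a|\le6$ by~\eqref{eq:local}, the bound $J'\le G$ and the Lipschitz property. Likewise $H^-(x)\le4\eta G(x)$, so $0\le b\le C$ by~\eqref{eq:var}. Hence $|\zeta|^2\in[c,1]$ and $a=\operatorname{Im}(\zeta)/|\zeta|^2$.

Products of independent copies of $\operatorname{Re}\Xi$ and of $\operatorname{Im}\Xi$ give a bounded unbiased estimator of $|\zeta|^2$. Apply Lemma~\ref{le:smooth} to a compactly supported smooth function equal to $1/r$ on $[c,1]$, and multiply by an independent copy of $\operatorname{Im}\Xi$. This gives an estimator $\hat a$ of $a$. In the same way, copies of $\iota_\Lambda$ give an estimator $\hat\gamma$ of $\gamma$. For every label, valid or not, both are bounded by a constant that \emph{does not depend on $\eta$}.

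Let $\vartheta$ be a fixed smooth function equal to one on $[-3,3]$ and to zero outside $[-4,4]$. With $\hat a$, $\hat\gamma$ and $\Lambda$ independent, set
\[
A=-\hat\gamma\hat a,\qquad\Psi(v)=-\hat\gamma\,\iota_\Lambda\,\vartheta(v)\,\frac1{\eta^2}\int_0^{\eta v}(k_\Lambda(u)-1)\,\diff u .
\]
Since $k_\Lambda(0)=1$ and $k_\Lambda$ has bounded derivatives, there is a $B$ independent of $\eta$ with $|A|\le B$ and $\Psi\in\mathcal C_B$. Fix $\eta\le\eta_B$, subject to the constraints in Part~2.

Under the hypotheses, let $v=(\bar y-x)/\eta\in[-3,3]$. Integrating~\eqref{eq:Jprime} gives
\[
0=\frac{\gamma J(\bar y)}{\eta G(x)}=\gamma a+v+\frac\gamma\eta\int_0^{\eta v}\E[\iota_\Lambda(k_\Lambda(u)-1)]\,\diff u,
\]
which is~\eqref{eq:fixed}. The output of Lemma~\ref{le:fixed}, multiplied by $\eta$, therefore has mean $\bar y-x$. The bounds on its size and cost hold for every label.
\end{IEEEproof}

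\medskip\noindent\textbf{Part 5: Construction of the trial.}
The trial starts by running the pilot twice, and fails if the labels differ. Otherwise, it runs the clock at the common label, and fails if $\Lambda=\partial$. If it has not failed, it holds a candidate model. The sub-probability density of the candidate is
\[
\varrho\triangleq\sum_{x'}\pi_{x'}^2\,g_{x'},
\]
and the cost so far is at most $Cn$. It remains to accept a candidate $\tv$ with probability $h_t(\tv)/(C_1\varrho(\tv))$, at cost at most $Cn$. Fix $\tv$. All constants below are uniform in $\tv$.

Call a quantity $a_x$ \emph{locally estimable} if, for every label $x$, there is a procedure with output bounded by $C$ and cost at most $Cne^{2C_0|x-y_t|}$, whose mean is $a_x$ whenever $x$ is valid. Independent runs show that sums and products of such quantities are locally estimable. By Lemma~\ref{le:smooth}, so are smooth functions of them, including reciprocals of quantities that lie in $[c,C]$ for valid $x$.

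\emph{Step 1: $h_t(\tv)/g_x(\tv)$ is locally estimable, and lies in $[c,C]$ for valid $x$.}
Let $u=y_t-x$ and $\bar u=(1-U)u+U(y^\star-x)$, where $U$ is uniform on $[0,1]$ and independent of $\Lambda$. With $(\iota_1,\iota_0)=(t/n,1)$, equations~\eqref{eq:h},~\eqref{eq:ratio} and~\eqref{eq:Jprime} give
\begin{equation}\label{eq:hg}
\frac{h_t(\tv)}{g_x(\tv)}=\frac{k_{\tv}(u)}{\E[\iota_\Lambda k_\Lambda(u)]}+\chi(\varsigma_t)\frac{\E[k_{\tv}(\bar u)]}{\E[\mathbf 1_{\{\Lambda\ne\partial\}}k_\Lambda(\bar u)]},\qquad\varsigma_t=\frac{\E[\mathbf 1_{\{\Lambda=\partial\}}k_\Lambda(u)]}{\E[k_\Lambda(u)]}.
\end{equation}
To estimate any numerator or denominator, first draw $\Lambda$ and $U$. Then apply Lemma~\ref{le:smooth} to the relevant function $k$, multiplied by a smooth cutoff equal to one on $[-\frac12,\frac12]$ and supported in $[-1,1]$. The inputs are the estimators of $u$ or $\bar u$ supplied by Lemma~\ref{le:roots}.

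The functions $k$ take values in $[\frac12,2]$ on $[-3\eta,3\eta]$. By~\eqref{eq:local}, the first term in~\eqref{eq:hg} lies in $[c,C]$, and both this term and $\chi(\varsigma_t)$ are locally estimable. If $\varsigma_t\le\eta/4$, the fraction multiplying $\chi(\varsigma_t)$ has denominator at least $\frac14$, and its estimator is unbiased for valid $x$. If $\varsigma_t>\eta/4$, that estimator is still bounded, and it is multiplied by an independent estimator of $\chi(\varsigma_t)=0$. The product has the correct mean in both cases.

\emph{Step 2: $\varrho(\tv)/g_x(\tv)$ is locally estimable, and lies in $[c,C]$ for valid $x$.}
Let $D_{x'}=e^{2C_0|x'-x|}$ and write
\begin{equation}\label{eq:rho}
\frac{\varrho(\tv)}{g_x(\tv)}=\sum_{x'}\pi_{x'}\cdot\big(\pi_{x'}D_{x'}\big)\cdot\Big(\frac1{D_{x'}}\,\frac{q_{x'}(\tv)}{q_x(\tv)}\,\frac{G(x)}{G(x')}\Big).
\end{equation}
Draw $x'$ from the pilot, and estimate the two bracketed factors independently. By~\eqref{eq:ratio} and the Lipschitz property, one run of the clock at $x'$ gives an unbiased estimator of the last factor with values in $[0,1]$.

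For the other factor, run the pilot a Poisson number of times, with mean $D_{x'}$. The indicator that $x'$ never appears has mean $\exp(-\pi_{x'}D_{x'})$. For valid $x$, Lemma~\ref{le:pilot} gives $\pi_{x'}D_{x'}\le\E[e^{2C_0|X-x|}]\le C$. Lemma~\ref{le:smooth}, applied to a function equal to $-\log$ on $[e^{-C},1]$, then gives a bounded unbiased estimator of $\pi_{x'}D_{x'}$.

For every label $x$, the total cost is at most $Cn\,\E[D_X]\le Cne^{2C_0|x-y_t|}$. For valid $x$, the bounds just obtained show that~\eqref{eq:rho} is at most $C$. It is at least $c$, because some valid $x'$ has $\pi_{x'}\ge0.99/5$, and $g_{x'}/g_x\ge e^{-8C_0\eta}\ge\frac14$ for that label.

\emph{Step 3: Removing the invalid labels.}
By Steps~1 and~2, the number $a\triangleq h_t(\tv)/\varrho(\tv)$ is locally estimable and lies in $[c,C]$. It does not depend on $x$.

Let $\omega:[0,1]\to[0,1]$ be smooth, equal to zero on $[0,0.01]$ and to one on $[0.1,1]$. By Lemma~\ref{le:pilot}, $\omega(\pi_x)=0$ for every invalid label, and
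\[
\Omega\triangleq\sum_x\pi_x\,\omega(\pi_x)\in[0.1,1].
\]
The indicator that a pilot returns $x$ has mean $\pi_x$. Hence Lemma~\ref{le:smooth} gives a bounded unbiased estimator of $\omega(\pi_x)$ at cost at most $Cn$. Running it at a label $X$ drawn from the pilot estimates $\Omega$, and Lemma~\ref{le:smooth} then gives an estimator of $1/\Omega$.

Now draw a new label $X$. Multiply the estimator of $\omega(\pi_X)$ by an independent run of the local procedure for $a$ at $X$. Invalid labels contribute exactly zero to the mean, which is therefore $a\Omega$. Multiplying by an independent estimator of $1/\Omega$ yields a variable $Y$ with
\[
\E[Y]=a,\qquad|Y|\le C_1,
\]
where $C_1$ is a constant. By Lemma~\ref{le:pilot}, its cost is at most $Cn\,\E[e^{2C_0|X-y_t|}]\le Cn$.

\emph{Step 4: The acceptance coin.}
Generate $Y$ and flip a coin of bias $(1-Y/C_1)/2$. Unconditionally, this coin has bias $r=(1-a/C_1)/2$, and $2r\le1-c/C_1$. The linear factory produces a coin of bias $2r$ from at most $C$ such flips on average. Its complement has bias $a/C_1$, and its cost is at most $Cn$ by Wald's identity. Accepting the candidate with this coin gives the output density $\varrho\cdot h_t/(C_1\varrho)=h_t/C_1$. This proves Lemma~\ref{le:trial}, and with it Theorem~\ref{th:main}. \hfill\IEEEQED

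\subsection{Discussion of Results}

For $p=1$, the equation $H_t(y)=0$ is the normalization condition for a modified reference measure, in which a fictitious model of risk $\delta$ has mass $1/(1+t)$. This mass bounds the envelope by $1+t$ and makes the root estimable from $O(1+t)$ draws. As the mass is withdrawn, the sampler releases the corresponding increments of the solution. The increments are proportional to $1/\ddot f(w_{y_t})$. At $y^\star$, this is the density, up to normalization, of the measure $P_N$ in the differential equation of~\cite[Theorem~3]{dual}. The second term in~\eqref{eq:h} accelerates the sampler once the fictitious model is negligible. Without it, the bound on the cost would diverge logarithmically.

The optimal cost cannot in general be reached by first estimating the envelope. For the reverse relative entropy, take $r_1=4$ and a large $r_2=m$ in the proof of Theorem~\ref{th:converse}, so that $\epsilon=4/m$. The two instances have envelopes $m$ and $m/2$, and~\eqref{eq:pair} gives $\mathsf D(Q\|Q')\le C/m^2$. By~\eqref{eq:change}, any procedure that estimates $M$ within a factor $1.4$ with probability $\frac23$ needs $\Omega(M^2)$ draws on the first instance. An exact sample needs only $O(M)$. A different separation between sampling and estimation, for multiplicative normalization, appears in~\cite{shetty}.

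The results have three limitations. First, the cost counts only draws and risk evaluations, and the constants in the proof are large. Second, $M$ can be large in high dimension, although Theorem~\ref{th:converse} shows that this is unavoidable for samplers that select among draws from $Q$. Third, when $(d)$ fails only the lower bound is proved. For example, the sum of the $\chi^2$-divergence and the relative entropy requires $\Omega(M^2)$ draws, and a matching sampler is not given here. Corollary~\ref{co:free} is not affected by this gap.

\section{Conclusions}

The ERM-$f$DR solution can be sampled exactly, from draws of the reference measure and their empirical risks, without evaluating the normalization function. Among divergences that satisfy the regularity assumption, the cost matches that of rejection sampling with known normalization, up to a constant, if and only if the curvature condition in~\eqref{eq:free} holds. This covers the reverse relative entropy and the Hellinger, Jeffreys and Jensen-Shannon divergences. Within the $\alpha$-divergences, the cost becomes superlinear on one side of this range, and exact sampling becomes impossible on the other. The difficulty of sampling is thus governed by the curvature of $f$, and a closed form for the normalization function is neither necessary nor sufficient for exact sampling.

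\end{document}
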